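\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\eff}{\operatorname{eff}}

\begin{document}

\title{Regularization independent of the degree of ill-posedness:\\
quasi-optimality with equidistant cut-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average case analysis of quasi-optimality by Bauer and Rei{\ss} needs a
subsampling of the spectral cut-off values that is matched to the operator and
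to the solution. We show that this matching can be avoided. With cut-offs at a
fixed distance $m$ and the weight $n^{1+2/m}$, the criterion satisfies an oracle
inequality for all moments below $m$, for mildly and severely ill-posed problems
alike and for noise of unknown level and colour. No other power weight has this
property, and no subsampling gives it to the unweighted criterion. For
polynomial problems we find the limit law of the chosen cut-off. For $m\ge3$ the
root mean squared error is asymptotically within the factor
$\kappa\sqrt{m/(m-2)}$ of the oracle, where $\kappa=1.067\ldots$, and no fixed
subsampling and weight can guarantee a factor below $\kappa$.
\end{abstract}

\section{Introduction}

Let $A$ be a compact operator on a Hilbert space, and suppose that $x$ is to be
recovered from noisy data $y=Ax+\xi$ by spectral cut-off. Write $\hat x_{[k]}$
for the estimator that retains $k$ coefficients. The quasi-optimality criterion
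\citep{TA} runs through a list $\ell(1)<\ell(2)<\cdots$ of cut-off values and
selects $\ell(n)$ by
\[
\chi(n)\,\|\hat x_{[\ell(n+1)]}-\hat x_{[\ell(n)]}\|^2\to\min_n,
\]
classically with the weight $\chi=1$. No noise level enters, so by
\citet{Bak} the rule cannot converge for worst case deterministic noise.
\citet{BR} proved that under a Gaussian prior it is nevertheless optimal on
average, up to a constant. Their hypothesis is that the variance grows and the
bias decays geometrically along the subsampling $\ell$.

This hypothesis puts knowledge of the problem into $\ell$. Polynomial problems
call for geometric spacing and exponential ones for equidistant spacing. For a
severely ill-posed operator and a solution of finite smoothness, no subsampling
satisfies it. We therefore ask what the subsampling is needed for, whether one
pair $(\ell,\chi)$ can serve in all these cases, and how good such a pair can be.

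Our answer is that growing gaps can be replaced by a weight. The choice
\begin{equation}\label{EqRule}
\ell(n)=m(n-1),\qquad \chi(n)=n^{1+2/m}
\end{equation}
is order optimal on average in all the cases just named, for every moment below
$m$. For the mean squared error one may take $m=3$ and $\chi(n)=n^{5/3}$. For
$m=1$ there is no subsampling at all: one cuts just before the empirical
coefficient $\tilde x_k$ for which $k^{3/2}|\tilde x_k|$ is smallest. The
exponent in \eqref{EqRule} cannot be changed. As $m$ grows, the worst asymptotic
oracle constant of \eqref{EqRule} over polynomial problems tends to the best
value that any fixed pair $(\ell,\chi)$ can guarantee.

The closest earlier work is \citet{BR}, whose model and family of rules we use.
Related average case results are due to \citet{B07} and \citet{BK}. The fast
balancing rule of \citet{B10} is analysed for polynomial problems with geometric
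subsampling, and it needs the noise behaviour or a second data set. Another line
of work restricts the noise by a Muckenhoupt condition \citep{KN}. Under
Gaussian noise this condition holds almost surely for a large class of mildly
ill-posed problems, but it fails for severely ill-posed ones \citep{KPP}.
\citet{Jahn} names the tailored subsampling as a drawback of \citet{BR} and turns
to a heuristic discrepancy principle. Under white noise that rule converges in
probability for every operator and solution, and an oracle inequality in
probability is proved for polynomial problems. Penalized risk minimization
covers severely ill-posed operators and needs no prior \citep{G10,G11}, but it
uses the noise variances, at least up to a common factor. The rule
\eqref{EqRule} uses nothing about them. Reading a cut-off from a plot of the
coefficients is an old practice \citep{Hansen}, and asymptotic comparisons of
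other rules are found in \citet{Lukas}.

Section \ref{SecFrame} fixes the setting and explains the weight. Section
\ref{SecAn} states the results, and Section \ref{SecAppl} evaluates them for
some standard operators. Open points are collected in Section \ref{SecPersp},
and all proofs are given in Section \ref{SecProofs}.

\section{The framework}\label{SecFrame}

\subsection{Observations and estimators}

Let $A$ be self-adjoint and positive definite, with eigenvalues
$\lambda(k)\downarrow0$ and orthonormal eigenbasis $(u_k)$. The data are
$y_k=\lambda(k)x_k+\eps(k)\xi_k$. With $\sigma(k):=\eps(k)/\lambda(k)>0$ the
empirical coefficients are
\[
\tilde x_k:=y_k/\lambda(k)=x_k+\sigma(k)\xi_k,\qquad
\xi_k\sim N(0,1),\quad x_k\sim N(0,\gamma(k)^2).
\]
All $\xi_k$ and $x_k$ are independent, $\gamma(k)>0$ and
$\sum_k\gamma(k)^2<\infty$. The symbols $\PP$ and $\E$ refer to noise and prior
jointly. Thus the $\tilde x_k$ are independent centred Gaussians with variances
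\[
v(k):=\sigma(k)^2+\gamma(k)^2 .
\]
For $k\ge0$ put $\hat x_{[k]}:=\sum_{j\le k}\tilde x_ju_j$ and
$L(k):=\|\hat x_{[k]}-x\|^2$. Then
\[
r(k):=\E L(k)=S(k)+B(k),\qquad S(k):=\sum_{j\le k}\sigma(j)^2,\quad
B(k):=\sum_{j>k}\gamma(j)^2 .
\]
In all problems considered below $S(k)\to\infty$, so $r$ has a minimizer $k^\#$.
Our benchmark is $r^\#:=r(k^\#)$. It is the best risk over all cut-offs, whether
or not they belong to the subsampling.

\subsection{Assumptions}

Put $f(k):=k\sigma(k)^2$ and $g(k):=k\gamma(k)^2$. These are the rates at which
variance and bias change on the scale $\log k$.

\begin{assumption}\label{Ass}
There are $\vartheta\in(0,1]$ and $C_0\ge1$ such that for all $1\le j\le k$
\[
\frac{f(j)}{f(k)}\le C_0\Big(\frac{S(j)}{S(k)}\Big)^{\vartheta},\qquad
\frac{g(k)}{g(j)}\le C_0\Big(\frac{B(k-1)}{B(j-1)}\Big)^{\vartheta},\qquad
\gamma(k)\le C_0\gamma(k+1).
\]
\end{assumption}

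The assumption is unchanged when $\sigma$ is multiplied by a noise level. It
does not link $\sigma$ to $\gamma$, and it sets no upper limit on the growth of
$\sigma$.

\begin{example}\label{Ex}
Combine either of the noise profiles
\[
\sigma(k)^2\asymp\delta^2k^{a-1}\ \ (a>0),\qquad
\sigma(k)^2\asymp\delta^2k^{a-1}e^{ck^s}\ \ (a\in\R,\ c,s>0)
\]
with either of the priors
\[
\gamma(k)^2\asymp k^{-b-1}\ \ (b>0),\qquad
\gamma(k)^2\asymp k^{-b-1}e^{-c'k^{s'}}\ \ (b\in\R,\ c'>0,\ 0<s'\le1).
\]
Then $f(k)/S(k)$ has order $1$ or $k^{\min(s,1)}$, and $g(k)/B(k-1)$ has order
$1$ or $k^{s'}$. In the last case $k^{s'}B(k-1)^{1-\vartheta}$ is comparable to
a decreasing sequence whenever $\vartheta<1$. Hence Assumption \ref{Ass} holds
for every $\vartheta<1$, with $C_0$ independent of $\delta$.

The hypothesis of \citet{BR} forces $\log S(\ell(n))\asymp n\asymp-\log
B(\ell(n))$ for large $n$. In this example it can therefore hold only if both
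sequences are polynomial or $s=s'$. On the other hand, their hypothesis concerns
sums over blocks, so it allows irregular variances inside a block which ours
excludes.
\end{example}

\subsection{Choosing the regularization parameter}

\begin{definition}
A \emph{design} consists of integers $0\le\ell(1)<\ell(2)<\cdots$ and weights
$\chi(n)>0$. Its blocks and its criterion are
\[
I_n:=\{\ell(n)+1,\dots,\ell(n+1)\},\qquad
D(n):=\chi(n)\sum_{k\in I_n}\tilde x_k^2 .
\]
Let $n^*$ be the smallest minimizer of $D$ and $k^*:=\ell(n^*)$. If with
positive probability there is no minimizer, all risks of $\hat x_{[k^*]}$ are
set to $+\infty$. The design has \emph{step} $m$ if $\ell(n)=m(n-1)$, and then
we write $h:=m/2$.
\end{definition}

Plain quasi-optimality is the case $\chi=1$. The version of hardened balancing
\citep{B07} treated by \citet{BR} has $\ell(1)\ge1$ and
$\chi(n)=S(\ell(n))^{-1/2}$.

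\subsection{Intuition for the proof}

On long blocks $D(n)$ is close to its mean, and $n^*$ is close to the minimizer
of the mean. On blocks of fixed length this fails. A sum of $m$ squared
Gaussians of variance $v$ lies below a small level $y$ with probability of order
$(y/v)^{m/2}$. So $n^*$ behaves like a random draw with probabilities
proportional to $(\chi(n)v(mn))^{-m/2}$.

Between $k$ and $2k$ there are about $k/m$ competing blocks. For $\chi=1$ the
high frequencies can thus win by their sheer number. Geometric subsampling
removes this effect by leaving boundedly many competitors per octave, at the
price of a coarse grid. The factor $n^{2/m}$ in \eqref{EqRule} removes it as
well and keeps the grid fine. The remaining factor $n$ turns $v$ into $f+g$, so
the law of $k^*$ is roughly proportional to
\[
\big(f(k)+g(k)\big)^{-m/2}\,\frac{dk}{k}.
\]
Under Assumption \ref{Ass}, moving away from the oracle raises $f+g$ by nearly
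the same factor as the risk, or by more. A squared error $\tau$ times too large
should therefore have probability at most about $\tau^{-m/2}$.

\section{The mathematical analysis}\label{SecAn}

We first determine the law of $n^*$ up to constants and derive the oracle
inequality. Exact asymptotics for polynomial problems follow, and then lower
bounds for arbitrary designs.

\subsection{Risk for different moments}

For $\alpha>0$ let $R_\alpha(\hat x):=(\E\|\hat x-x\|^\alpha)^{1/\alpha}$. The
following facts are essentially contained in \citet{BR}.

\begin{lemma}\label{LemMom}
Let $Z=\sum_jc_j\zeta_j^2$ with independent standard normal $\zeta_j$, where
$c_j\ge0$ and $0<\E Z<\infty$. Then $\PP(Z\le z\,\E Z)\le\sqrt{ez}$ for $z>0$.
For each $t>0$ we have $(\E Z^t)^{1/t}\asymp\E Z$, with constants depending only
on $t$.
\end{lemma}

In particular $\inf_kR_\alpha(\hat x_{[k]})\asymp\sqrt{r^\#}$ for every
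$\alpha$.

\subsection{Main result}

For a design with step $m$ define
\[
w_n^+:=\Big(\chi(n)\min_{k\in I_n}v(k)\Big)^{-h},\qquad
w_n^-:=\Big(\chi(n)\max_{k\in I_n}v(k)\Big)^{-h},\qquad
W^\pm:=\sum_{n\ge1}w_n^\pm .
\]
The next statement needs no assumption on $\sigma$, $\gamma$ or $\chi$. It
adapts the classical formula for the winner of a race between independent
exponential variables, known in choice theory through \citet{Yellott}.

\begin{proposition}\label{PropLaw}
Consider a design with step $m$.
\begin{enumerate}
\item[(i)] If $W^-=\infty$, then almost surely $D$ has no minimizer.
\item[(ii)] If $W^+<\infty$, then almost surely $D$ has a unique minimizer, and
with positive constants depending only on $m$
\[
c_m\frac{w_n^-}{W^+}\le\PP(n^*=n)\le C_m\frac{w_n^+}{W^-}.
\]
The lower bound also holds for $\PP(\{n^*=n\}\cap E)$ if $\PP(E)\ge3/4$ and $E$
is determined by $(x_k,\xi_k)_{k\notin I_n}$.
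\item[(iii)] Along a sequence of problems let $W^+<\infty$, $W^-/W^+\to1$ and
$\sup_nw_n^+/W^+\to0$. If index sets $\mathcal N$ satisfy
$\sum_{n\in\mathcal N}w_n^+/W^+\to\pi_0\in(0,1)$, then
$\PP(n^*\in\mathcal N)\to\pi_0$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{ThmMain}
Let Assumption \ref{Ass} hold, let $k^\#\ge m$ and use the design
\eqref{EqRule}. If
\[
0<\alpha<(m+2)\vartheta-2,
\]
then $k^*$ exists almost surely and
\[
R_\alpha(\hat x_{[k^*]})\le K\min_{k\ge0}R_\alpha(\hat x_{[k]})
\]
with a constant $K=K(C_0,\vartheta,m,\alpha)$.
\end{theorem}

The condition $k^\#\ge m$ holds for all sufficiently small noise levels, since
$r^\#\to0$ while $B(m)>0$. For every problem of Example \ref{Ex} the theorem
therefore covers all moments $\alpha<m$.

\begin{remark}
By \eqref{EqSides} below, $r^\#\le(1+C_0^2)\sum_k\sigma(k)^2\gamma(k)^2/v(k)$.
The sum is the Bayes risk. So whenever $\alpha=2$ is admissible, the rule is
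order optimal among all estimators, including those that know $\sigma$ and
$\gamma$. The proof of the theorem is unchanged if the search is confined to
$n\le n_{\max}$, provided that $S(\ell(n_{\max}))>3r^\#$.
\end{remark}

\subsection{Exact asymptotics for polynomial problems}

For $a,b>0$ let $\mathcal P(a,b)$ be the problem with
$\sigma(k)^2=\delta^2k^{a-1}$ and $\gamma(k)^2=k^{-b-1}$. White noise with
$\lambda(k)=k^{-\nu}$ and $\gamma(k)=k^{-\mu}$ corresponds to $a=2\nu+1$ and
$b=2\mu-1$. We measure a design by
\[
\eff_\alpha(a,b):=\limsup_{\delta\to0}
\frac{R_\alpha(\hat x_{[k^*]})}{\sqrt{r^\#}} .
\]
Let $\rho(k):=\sigma(k)^2/v(k)$ be the share of noise in the $k$th coefficient,
with $\rho(0):=0$. The oracle cuts where this share passes $1/2$. Set
$p:=b/(a+b)$, $q:=1-p$ and
\[
H(\rho):=\frac{p\rho+q(1-\rho)}{\rho^p(1-\rho)^q},\qquad
J(s):=\frac{\Gamma(sp)\Gamma(sq)}{\Gamma(s)},\qquad
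\kappa^2:=\max_{0<p<1}\frac{p^2+q^2}{p^pq^q}.
\]
The last quotient is symmetric about $p=1/2$ and has the value or limit $1$ at
$0$, $1/2$ and $1$. Its maximum is attained where $w=\log(q/p)\ne0$ solves
$w=2\tanh w$. This gives a maximizer $p_0=0.128\ldots$ and $\kappa=1.067\ldots$

\begin{theorem}\label{ThmPoly}
In $\mathcal P(a,b)$ use step $m$ and the weight $\chi(n)=n^{1+2/m+\eta}$,
$\eta\in\R$.
\begin{enumerate}
\item[(a)] For $\alpha>0$, $\eff_\alpha(a,b)$ is finite if and only if
\begin{equation}\label{EqRange}
\alpha<m\min\Big(1+\frac\eta a,\ 1-\frac\eta b\Big).
\end{equation}
\item[(b)] If $-a<\eta<b$, then as $\delta\to0$ we have $\rho(k^*)\to V$ and
$L(k^*)/r^\#\to H(V)$ in law, where
\[
V\sim\operatorname{Beta}\Big(h\,\frac{b-\eta}{a+b},\ h\,\frac{a+\eta}{a+b}\Big).
\]
\item[(c)] If $\eta=0$ and $m\ge3$, then
\[
\eff_2(a,b)^2=(p^2+q^2)\frac{J(h-1)}{J(h)}\le\kappa^2\frac m{m-2}.
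\]
\end{enumerate}
\end{theorem}

Part (a) singles out \eqref{EqRule} in two ways. In each polynomial problem,
only $\eta=0$ gives all moments below $m$. And for each $\eta\ne0$ there is a
polynomial problem in which every moment fails. Part (a) also shows that the
range $\alpha<m$ cannot be enlarged.

\subsection{Lower bounds for arbitrary designs}

\begin{theorem}\label{ThmLower}
Let $(\ell,\chi)$ be any design.
\begin{enumerate}
\item[(a)] If the block lengths are unbounded, then for $\sigma(k)=\delta e^k$
and $\gamma(k)=e^{-k}$ we have $\inf_nL(\ell(n))/r^\#\to\infty$ in probability
along a sequence $\delta\to0$.
\item[(b)] If the block lengths are at most $\bar m$ and $\chi$ is bounded, then
for $\sigma(k)=\delta k^\nu$ with $0<\nu\le1/\bar m$ and any prior, $D$ has
almost surely no minimizer.
\item[(c)] If the design does not depend on $a$, $b$ and $\delta$, then
\[
\sup_{a>1,\ b>0}\eff_2(a,b)\ge\kappa .
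\]
The supremum is infinite unless $\ell(n+1)/\ell(n)\to1$.
\end{enumerate}
\end{theorem}

All these counterexamples can be realized with white noise. By (a) and (b), no
fixed subsampling makes plain quasi-optimality, or hardened balancing in the
form above, order optimal throughout Example \ref{Ex}. By (c), a geometric
subsampling has no uniform constant even on polynomial problems. Combining (c)
with Theorem \ref{ThmPoly}(c) gives
\[
\inf_{(\ell,\chi)}\ \sup_{a>1,\ b>0}\eff_2(a,b)=\kappa ,
\]
and the designs \eqref{EqRule} approach the infimum as $m\to\infty$.

\section{Application}\label{SecAppl}

Throughout this section the noise is white, $\sigma(k)=\delta/\lambda(k)$, and
the design has step $m$. The numbers are exact limits; we report no simulations.

\subsection{Plain quasi-optimality}

Take $\chi=1$. Since $v(k)\sim\delta^2/\lambda(k)^2$ and $\lambda$ is monotone,
$W^+$ and $W^-$ are finite exactly when $\sum_k\lambda(k)^m<\infty$. By
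Proposition \ref{PropLaw}, whatever the prior, the rule is well defined if and
only if $A$ belongs to the Schatten class of order $m$. In particular, a
smallest $|\tilde x_k|$ exists exactly for trace class operators. For
$\lambda(k)=k^{-\nu}$ and $\gamma(k)=k^{-\mu}$ we put $\eta=-1-2/m$ in
\eqref{EqRange}. The mean squared error then has the optimal order if and only
if
\[
m>2+2/\nu .
\]

\subsection{Numerical differentiation}

Let $\nu=1$ and $\mu=2$, so that $a=b=3$. Plain quasi-optimality is undefined
for $m=1$ and needs $m\ge5$ for the mean squared error, while \eqref{EqRule}
needs $m\ge3$. Evaluating $\E H(V)$ gives the following limits of
$\E L(k^*)/r^\#$.
\[
\begin{array}{l|cc}
 & m=4 & m=10\\ \hline
\chi(n)=1 & \infty & 64/(15\pi)\approx1.36\\
\chi(n)=n^{1+2/m} & \pi/2\approx1.57 & 32/(9\pi)\approx1.13
\end{array}
\]

\subsection{Severely ill-posed problems}

Let $\lambda(k)=\exp(-ck^s)$ with $c>0$ and $s\ge1$. The case $s=1$ models
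analytic continuation, and $s=2$ the backward heat equation. With a polynomial
prior, the limiting loss depends on neither the operator nor the smoothness.

\begin{proposition}\label{PropSevere}
Let $\gamma(k)^2=k^{-b-1}$ with $b>0$, and use the design \eqref{EqRule}. As
$\delta\to0$,
\[
\PP\big(L(k^*)>\tau r^\#\big)\to\tau^{-m/2}\qquad(\tau\ge1).
\]
For $m\ge3$, moreover, $\E L(k^*)/r^\#\to m/(m-2)$.
\end{proposition}

\section{Perspectives}\label{SecPersp}

Our statements are averages over the prior, and they use the independence of the
coefficients. Correlated noise and priors that decay faster than exponentially
are not covered. Theorem \ref{ThmLower}(c) concerns designs fixed in advance; it
says nothing about weights that are learned from the data.

The step $m$ is still free, although for the problems of Example \ref{Ex} every
$m\ge3$ gives the optimal order of the mean squared error. A larger step lowers
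the bound of Theorem \ref{ThmPoly}(c). It also coarsens the grid, which is
costly when noise and prior are both exponential. It would be useful to know the
best compromise at a fixed noise level.

\section{Proofs}\label{SecProofs}

\begin{proof}[Proof of Lemma \ref{LemMom}]
Let $\E Z=1$. For $s>0$ we have $\E e^{-sZ}=\prod_j(1+2sc_j)^{-1/2}\le
(1+2s)^{-1/2}$. Markov's inequality with $s=1/(2z)$ gives the first claim. In
particular $\PP(Z>1/(16e))\ge3/4$, which bounds all moments from below. The
upper bound follows from Minkowski's inequality for $t\ge1$ and from Jensen's
for $t<1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropLaw}]
Put
\[
T_n:=\frac{D(n)^h}{2^h\Gamma(h+1)},\qquad
U_n:=\frac1{2^h\Gamma(h+1)}\Big(\sum_{k\in I_n}\frac{\tilde x_k^2}{v(k)}\Big)^h .
\]
The $T_n$ are independent and positive, have continuous laws, and have the same
minimizers as $D$. They satisfy
\[
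U_n/w_n^+\le T_n\le U_n/w_n^- .
\]
The $U_n$ have a common survival function $G$. The formula for the chi-square
density with $m$ degrees of freedom gives $1-G(y)\le y$ for all $y>0$ and
$1-G(y)\sim y$ as $y\to0$. The function $(G(y)^{-1/2}-1)/y$ is continuous and
positive, with limits $1/2$ at $0$ and $\infty$ at $\infty$. Hence
$G(y)\le(1+cy)^{-2}$ for some $c=c(m)>0$. For every index set $\mathcal N$ it
follows that
\begin{equation}\label{EqInf}
\PP\Big(\inf_{j\in\mathcal N}T_j>y\Big)\le\prod_{j\in\mathcal N}(1+cyw_j^-)^{-2}
\le\Big(1+cy\sum_{j\in\mathcal N}w_j^-\Big)^{-2}.
\end{equation}

(i) By \eqref{EqInf}, $\inf_nT_n=0$ almost surely, and this value is not
attained.

(ii) Since $\sum_n\PP(T_n\le y)\le yW^+$, the Borel--Cantelli lemma gives
$T_n\to\infty$. Ties have probability zero, so there is a unique minimizer. Let
$M_n:=\min_{j\ne n}T_j$, which is independent of $T_n$. Integrating
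\eqref{EqInf} over $y$ yields
\[
\PP(n^*=n)\le\PP(U_n\le w_n^+M_n)\le w_n^+\,\E M_n\le
\frac{w_n^+}{c\,(W^--w_n^-)} .
\]
This proves the upper bound if $w_n^-\le W^-/2$. Otherwise it is trivial,
because $2w_n^+/W^-\ge1$.

For the lower bound take $y=1/(2W^+)$. Then $\PP(M_n\le y)\le1/2$, so
$E\cap\{M_n>y\}$ has probability at least $1/4$. This event is independent of
$T_n$, and therefore
\[
\PP(\{n^*=n\}\cap E)\ge\tfrac14\PP(T_n\le y)\ge\tfrac14\big(1-G(yw_n^-)\big).
\]
Finally $yw_n^-\le1/2$, and $(1-G(z))/z$ is bounded away from zero on $(0,1/2]$.

(iii) The probability that $W^+\min_{n\in\mathcal N}T_n>y$ lies between the two
products $\prod_{n\in\mathcal N}G(yw_n^\pm/W^+)$. Both tend to $e^{-\pi_0y}$,
because $\log G(z)\sim-z$ as $z\to0$. The same holds for the complement of
$\mathcal N$, with $1-\pi_0$ in place of $\pi_0$. The two rescaled minima are
independent, and they converge to exponential variables with rates $\pi_0$ and
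$1-\pi_0$. The first of these is the smaller one with probability $\pi_0$.
\end{proof}

The loss and the selected index are dependent. The next lemma handles this with
H\"older's inequality, as \citet{BR} do, after grouping the cut-offs by the size
of their risk.

\begin{lemma}\label{LemTail}
Let $k^*$ be any random cut-off with $\PP(r(k^*)>\tau r^\#)\le C\tau^{-\beta}$
for all $\tau>0$. Then for $0<\alpha<2\beta$ we have
$\E L(k^*)^{\alpha/2}\le C'(r^\#)^{\alpha/2}$, with $C'=C'(C,\alpha,\beta)$.
\end{lemma}

\begin{proof}
By scaling let $r^\#=1$. For $i\ge0$ let $k_i^-$ and $k_i^+$ be the smallest and
the largest $k$ with $r(k)\le2^i$. Every such $k$ satisfies
\[
L(k)\le Z_i:=\sum_{j\le k_i^+}\sigma(j)^2\xi_j^2+\sum_{j>k_i^-}x_j^2,
\qquad\text{where }\ \E Z_i\le2^{i+1}.
\]
Choose $t>1$ with $\beta/t>\alpha/2$. H\"older's inequality and Lemma
\ref{LemMom} give
\[
\E L(k^*)^{\alpha/2}\le\sum_{i\ge0}
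\E\big[Z_i^{\alpha/2}\mathbf 1\{r(k^*)>2^{i-1}\}\big]
\le C''\sum_{i\ge0}2^{i\alpha/2}\,2^{-i\beta/t}<\infty. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Put $\beta:=(h+1)\vartheta-1$, so that $0<\alpha<2\beta$. Multiplying $\sigma$
and $\gamma$ by a common factor, we may assume $r^\#=1$. Implied constants
depend only on $C_0$, $\vartheta$ and $m$. By Lemmas \ref{LemMom} and
\ref{LemTail} it suffices to show that $W^+<\infty$ and
\begin{equation}\label{EqGoal}
\PP(S(k^*)>\tau)+\PP(B(k^*)>\tau)\lesssim\tau^{-\beta}\qquad(\tau\ge3).
\end{equation}

\emph{Step 1: preparations.} Assumption \ref{Ass} implies $f(j)\le C_0f(k)$ and
$g(k)\le C_0g(j)$ for $j\le k$, and also $\gamma(k)\asymp\gamma(k+1)$. Since
$k^\#$ minimizes $r$, we have $f(k^\#)\le g(k^\#)$ and $g(k^\#+1)\le f(k^\#+1)$.
Hence
\begin{equation}\label{EqSides}
f(k)\le C_0^2\,g(k)\quad(k\le k^\#),\qquad g(k)\le C_0^2\,f(k)\quad(k>k^\#).
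\end{equation}
We have $\chi(n)^{-h}=n^{-h-1}$, and $n\le k\le mn$ for $k\in I_n$. Therefore
\begin{equation}\label{EqOmega}
w_n^+\asymp\max_{I_n}\omega,\qquad w_n^-\asymp\min_{I_n}\omega,\qquad
\omega(k):=k^{-1}\big(f(k)+g(k)\big)^{-h}.
\end{equation}
On $[1,k^\#]$ we have $\omega(k)\asymp k^{-1}g(k)^{-h}$, and neighbouring values
are comparable. This interval consists of at least one complete block, followed
by fewer than $m$ further indices. Thus
\begin{equation}\label{EqW}
W^-\gtrsim\sum_{k\le k^\#}k^{-1}g(k)^{-h}=\sum_{k\le k^\#}\gamma(k)^2g(k)^{-h-1}.
\end{equation}
We shall also use
\begin{equation}\label{EqSums}
\sum_{k:\,S(k)>\tau}\frac{\sigma(k)^2}{S(k)^{1+\beta}}\lesssim\tau^{-\beta},
\qquad
\sum_{k:\,B(k-1)>\tau}\frac{\gamma(k)^2}{B(k-1)^{1+\beta}}\lesssim\tau^{-\beta}.
\end{equation}
Indeed, the first term of the first sum and the last term of the second are at
most $\tau^{-\beta}$. In each sum the other terms add up to at most
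$\int_\tau^\infty y^{-1-\beta}\,dy$.

\emph{Step 2: late cut-offs.} Let $k_1$ be the first index with $S(k_1)>3$, so
that $k_1>k^\#$. Put $F:=f(k_1)S(k_1)^{-\vartheta}$. Assumption \ref{Ass} gives
\begin{equation}\label{EqF}
f(k)\le C_0FS(k)^\vartheta\quad(k\le k_1),\qquad
f(k)\ge C_0^{-1}FS(k)^\vartheta\quad(k\ge k_1).
\end{equation}
We claim that
\begin{equation}\label{EqClaim}
W^-\gtrsim F^{-h-1}.
\end{equation}
Suppose first that $F\ge k^\#/(7mC_0)$. Since $\gamma(k^\#)^2\lesssim
B(k^\#)\le1$, the last term in \eqref{EqW} is $\gtrsim(k^\#)^{-h-1}$, and
\eqref{EqClaim} follows.

Suppose now that $F<k^\#/(7mC_0)$. For $k^\#<k\le k_1$, \eqref{EqF} and
$S(k)\le3+\sigma(k)^2$ give
\[
\sigma(k)^2\le\frac{3+\sigma(k)^2}{7m},\qquad\text{hence}\quad
\sigma(k)^2\le\frac1{2m}.
\]
In particular $S(k_1)\le4$, so $f+g\lesssim F$ on $(k^\#,k_1]$. The variances
$\sigma(k)^2$ on this interval add up to more than $2$. At most $2m$ of its
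indices lie outside the blocks contained in it, so these blocks carry a total
variance of at least $1$. Each of them satisfies $w_n^-\gtrsim n^{-1}F^{-h}$ and
$\sum_{k\in I_n}\sigma(k)^2\lesssim F/n$, whence
\[
w_n^-\gtrsim F^{-h-1}\sum_{k\in I_n}\sigma(k)^2 .
\]
Summing over these blocks proves \eqref{EqClaim}.

If $k=\ell(n)\ge k_1$, then $f\gtrsim f(k)$ on $I_n$. By \eqref{EqOmega} and
\eqref{EqF},
\[
w_n^+\lesssim k^{-1}f(k)^{-h}=\sigma(k)^2f(k)^{-h-1}
\lesssim F^{-h-1}\frac{\sigma(k)^2}{S(k)^{1+\beta}} .
\]
With \eqref{EqSums} this shows $W^+<\infty$. Proposition \ref{PropLaw}(ii) and
\eqref{EqClaim} then give $\PP(S(k^*)>\tau)\lesssim\tau^{-\beta}$ for
$\tau\ge3$.

\emph{Step 3: early cut-offs.} We may assume $B(0)>3$. Let $k_0$ be the largest
index with $B(k_0-1)>2$. Then $k_0\le k^\#$ and
$B(k_0-1)\le(1+C_0^2)B(k_0)\lesssim1$. Keeping only the terms with $k\ge k_0$ in
\eqref{EqW}, we get
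\[
W^-\gtrsim g(k_0)^{-h-1}\big(B(k_0-1)-B(k^\#)\big)\ge g(k_0)^{-h-1}.
\]
If $B(\ell(n))>\tau$, then $k:=\ell(n)+1\le k_0$, and Assumption \ref{Ass} gives
$g(k)\gtrsim g(k_0)B(k-1)^\vartheta$. Since $g\asymp g(k)$ on $I_n$,
\[
w_n^+\lesssim\gamma(k)^2g(k)^{-h-1}
\lesssim g(k_0)^{-h-1}\frac{\gamma(k)^2}{B(k-1)^{1+\beta}} .
\]
Proposition \ref{PropLaw}(ii) and \eqref{EqSums} complete the proof of
\eqref{EqGoal}.
\end{proof}

The next two proofs share some facts about $\mathcal P(a,b)$. Put
$N:=\delta^{-2/(a+b)}$, $t:=k/N$ and $z:=t^{a+b}$. We may take
$k^\#=\lfloor N\rfloor$, and
\[
kv(k)=N^{-b}(t^a+t^{-b}),\qquad \rho(k)=\frac z{1+z},\qquad
r^\#\sim N^{-b}\Big(\frac1a+\frac1b\Big).
\]
By the strong law of large numbers and summation by parts, almost surely
\begin{equation}\label{EqSLLN}
\sum_{j\le k}j^{a-1}\xi_j^2\sim\frac{k^a}a,\qquad
\sum_{j>k}x_j^2\sim\frac{k^{-b}}b\qquad(k\to\infty).
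\end{equation}
Neither sum involves $\delta$. Since $pt^a+qt^{-b}=pz^q+qz^{-p}=H(\rho(k))$, we
obtain almost surely
\begin{equation}\label{EqLoss}
L(k)/r^\#=(1+o(1))\,H(\rho(k))\qquad\text{as }\min(k,N)\to\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{ThmPoly}]
Let $N\ge m$. Implied constants do not depend on $n$ or $\delta$. Put
\[
t_n:=mn/N,\qquad \phi(t):=(t^{a+\eta}+t^{\eta-b})^{-h}.
\]
Then $(\chi(n)v(mn))^{-h}$ equals $n^{-1}\phi(t_n)$ times a factor that does not
depend on $n$. We absorb this factor into $\chi$, which leaves $n^*$ unchanged.
The ratios $w_n^\pm/(n^{-1}\phi(t_n))$ are then bounded above and below. They
tend to $1$ as $n\to\infty$, uniformly in $\delta$.

If $\eta\le-a$, then $W^-=\infty$ and the rule is undefined. If $\eta\ge b$,
then $W^+<\infty$ and $\phi\ge\phi(1)$ on $(0,1]$, so $W^-\gtrsim\log N$. For
fixed $\eps>0$ the sum of the $w_n^+$ with $t_n\ge\eps$ stays bounded. Hence
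$k^*/N\to0$ in probability, and by \eqref{EqSLLN} $L(k^*)/r^\#\to\infty$ in
probability. In both cases $\eff_\alpha=\infty$ for all $\alpha>0$, in agreement
with \eqref{EqRange}.

From now on let $-a<\eta<b$, so that
$\phi(t)\asymp\min(t^{h(b-\eta)},t^{-h(a+\eta)})$. For $y\ge1$,
\begin{equation}\label{EqTails}
\sum_{t_n\ge y}w_n^+\lesssim y^{-h(a+\eta)},\qquad
\sum_{t_n\le1/y}w_n^+\lesssim y^{-h(b-\eta)} .
\end{equation}
Riemann sums on compact intervals, together with \eqref{EqTails}, give
\[
\sum_{\ell(n)\le yN}w_n^\pm\to\int_0^y\phi(t)\frac{dt}t\qquad(0<y\le\infty).
\]
Moreover $\sup_nw_n^+\to0$. By Proposition \ref{PropLaw}(iii), $k^*/N$ converges
in law to the distribution with density proportional to $\phi(t)/t$. In the
variable $\rho=z/(1+z)$,
\[
\phi(t)\frac{dt}t=\frac1{a+b}\,\rho^{h\frac{b-\eta}{a+b}-1}
(1-\rho)^{h\frac{a+\eta}{a+b}-1}\,d\rho .
\]
Together with \eqref{EqLoss} this proves (b).

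For (a), observe that both $r(\ell(n))$ and $S(\ell(n))+B(\ell(n+1))$ have the
order $r^\#(t_n^a+t_n^{-b})$. By \eqref{EqTails} and Proposition
\ref{PropLaw}(ii), Lemma \ref{LemTail} applies with
$\beta=h\min(1+\eta/a,1-\eta/b)$. So \eqref{EqRange} is sufficient.

Conversely, let $E_n$ be the event that
\[
\sum_{j\le\ell(n)}\sigma(j)^2\xi_j^2+\sum_{j>\ell(n+1)}x_j^2
\]
exceeds $1/(16e)$ times its mean. This sum is at most $L(\ell(n))$ and does not
involve the block $I_n$. By Lemma \ref{LemMom}, $\PP(E_n)\ge3/4$. Proposition
\ref{PropLaw}(ii) therefore gives
\[
\E\big(L(k^*)/r^\#\big)^{\alpha/2}\gtrsim
\sum_nn^{-1}\phi(t_n)\,(t_n^a+t_n^{-b})^{\alpha/2}.
\]
The lower limit of this sum is at least
$\int_0^\infty\phi(t)(t^a+t^{-b})^{\alpha/2}\,dt/t$. The integral is infinite
when \eqref{EqRange} fails.

The range \eqref{EqRange} is open. Inside it, uniform integrability thus gives
$\eff_\alpha^\alpha=\E H(V)^{\alpha/2}$. For $\eta=0$ and $h>1$ this yields
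\[
\eff_2^2=\frac1{J(h)}\int_0^1\big(p\rho+q(1-\rho)\big)
\rho^{(h-1)p-1}(1-\rho)^{(h-1)q-1}\,d\rho=(p^2+q^2)\frac{J(h-1)}{J(h)},
\]
because the law $\operatorname{Beta}((h-1)p,(h-1)q)$ has mean $p$.

It remains to bound the quotient. The substitution $y=\log z$ gives
$J(s)=\int_\R(e^{qy}+e^{-py})^{-s}dy$. The function $\log(e^{qy}+e^{-py})$ is
convex with minimum $-\log(p^pq^q)$. After a translation, then,
\[
J(s)=(p^pq^q)^s\int_\R e^{-s\psi(y)}dy
=\frac{(p^pq^q)^s}s\int_\R e^{-s\psi(y/s)}dy
\]
with $\psi$ convex and $\psi(0)=0$. By convexity $s\psi(y/s)$ is nonincreasing
in $s$, so the last integral is nondecreasing in $s$. Hence
$J(h-1)/J(h)\le\frac h{h-1}\,p^{-p}q^{-q}$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLower}]
(a) For each integer $d\ge1$ choose integers $n$ and $N$ with $\ell(n)\le N-d$
and $\ell(n+1)\ge N+d$. Put $\delta=e^{-2N}$, so that
$r^\#\le r(N)\lesssim e^{-2N}$. Every admissible cut-off either omits the
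coefficient $N-d+1$ or retains the coefficient $N+d$. Its loss is therefore at
least
\[
\min\big(x_{N-d+1}^2,\ \sigma(N+d)^2\xi_{N+d}^2\big)
\ge e^{-2N+2d-2}\min(\zeta_1^2,\zeta_2^2)
\]
with independent standard normal $\zeta_1,\zeta_2$. Let $d\to\infty$.

(b) On $I_n$ we have $\chi(n)v(k)\le Cn^{2\nu}$. For each $y>0$ it follows that
$\PP(D(n)\le y)\ge c(y)n^{-\nu\bar m}$, which is not summable. By independence
and the Borel--Cantelli lemma, $\inf_nD(n)=0$ almost surely, while all $D(n)$
are positive.

(c) Suppose first that $\ell(n+1)\ge d^2\ell(n)$ for some $d>1$ and infinitely
many $n$. Take $a=b$ and $N=d\,\ell(n)$ along these $n$. Every admissible
cut-off is at most $N/d$ or at least $dN$. By \eqref{EqSLLN}, its loss is at
least $(d^a/2-o(1))\,r^\#$. Fatou's lemma gives $\eff_2(a,a)^2\ge d^a/2$, which
is unbounded in $a$.

For the general bound we may assume that the supremum is finite. Let $(\zeta_k)$
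be independent standard normal variables. In $\mathcal P(2,1)$ the criterion has
almost surely a minimizer for some $\delta\le1$, and there $v(k)\le2k$. Hence
\[
\Xi:=\inf_n\chi(n)\sum_{k\in I_n}k\zeta_k^2>0\qquad\text{almost surely.}
\]
Fix $a>2$ and $b>0$ with $\rho_0:=(b+2)/(a+b)\le1/2$. We claim that in
$\mathcal P(a,b)$
\begin{equation}\label{EqShare}
\liminf_{\delta\to0}\E\rho(k^*)\le\rho_0 .
\end{equation}

To prove this we differentiate the minimum of the criterion with respect to the
noise level. This is the usual envelope argument, see \citet{MS}. Write
$\delta^2=e^{-y}$, and let $\rho(k;y)$ be the corresponding noise share. The
claim concerns only the law of $k^*$ for each single $y$. We may therefore
realize all criteria with the same $(\zeta_k)$:
\[
D_y(n):=\chi(n)\sum_{k\in I_n}\big(e^{-y}k^{a-1}+k^{-b-1}\big)\zeta_k^2,\qquad
M(y):=\log\min_nD_y(n).
\]
The minimum exists for all $y$, because
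$D_y(n)\ge e^{-y}\ell(n)^{a-2}\,\Xi\to\infty$. Call the selected cut-off
$k^*_y$. A sum of two positive numbers exceeds each of their weighted geometric
means, so $e^{-y}k^{a-1}+k^{-b-1}\ge e^{-\rho_0y}k$. Thus
\[
M(y)\ge-\rho_0y+\log\Xi .
\]

The quantity $-\partial_y\log D_y(n)$ is a weighted average of the $\rho(k;y)$,
$k\in I_n$. Since $\rho(k;y)$ increases in $k$, it lies in
$[\rho(\ell(n);y),1]$. Hence $M$ is Lipschitz. At a point $y$ where $M$ is
differentiable and $n$ is a minimizer, the nonnegative function
$\log D_\cdot(n)-M$ vanishes, so its derivative is zero. Therefore
$-M'(y)\ge\rho(k_y^*;y)$ for almost all $y$, and
\[
\frac1Y\int_0^Y\rho(k_y^*;y)\,dy\le
\rho_0+\min\Big(1,\frac{M(0)-\log\Xi}Y\Big)\qquad(Y>0).
\]
Take expectations and let $Y\to\infty$. Fubini's theorem and dominated
convergence give \eqref{EqShare}.

We return to the original variables $(x_k,\xi_k)$. With $z=\rho/(1-\rho)$,
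\[
H'(\rho)=pq\,\big(z^{2-p}+z^{1-p}-z^{-p}-z^{-1-p}\big).
\]
This is increasing in $z$ and vanishes at $z=1$. So $H$ is convex, and its
tangent $\Lambda$ at $\rho_0$ is a nonincreasing affine function below $H$. We
have
\[
\sup_{k\ge0}\big(\Lambda(\rho(k))-L(k)/r^\#\big)_+\to0
\qquad\text{almost surely as }\delta\to0.
\]
For large $k$ this follows from \eqref{EqLoss}, as $\Lambda$ is bounded on
$[0,1]$. For bounded $k$ it holds because $L(k)\ge\sum_{j>k}x_j^2>0$ and
$r^\#\to0$. By dominated convergence,
\[
\E L(k^*)/r^\#\ge\Lambda(\E\rho(k^*))-o(1).
\]
With \eqref{EqShare} we obtain $\eff_2(a,b)^2\ge\Lambda(\rho_0)=H(\rho_0)$.
Finally let $a,b\to\infty$ with $b/(a+b)=p_0<1/2$. Then $\rho_0\to p_0$, and
$H(\rho_0)\to H(p_0)=\kappa^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropSevere}]
Write $N:=k^\#$, which tends to infinity. We have $\sigma(k+1)\ge e^c\sigma(k)$,
$\sigma(N)\le\gamma(N)$ and $\sigma(N+1)\ge\gamma(N+1)$. Hence
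$S(N)\lesssim N^{-b-1}$ and $r^\#\sim N^{-b}/b$. For each $\eps>0$, moreover,
$v(k)/\gamma(k)^2\to1$ uniformly in $k\le(1-\eps)N$.

The blocks contained in $[1,N]$ have $w_n^\pm\asymp n^{hb-1}$. Uniformly for
$\eps N\le mn\le(1-\eps)N$ they have $w_n^\pm\sim m^{h(b+1)}n^{hb-1}$. By
\eqref{EqOmega} and the geometric growth of $\sigma$, the $w_n^+$ of all other
blocks add up to $O(N^{hb-1})=o(W^-)$. Proposition \ref{PropLaw} now gives
\[
\PP(k^*\le N)\to1,\qquad \PP(k^*\le tN)\to t^{hb}\quad(0<t<1).
\]
On $\{k^*\le N\}$ the noise part of $L(k^*)$ is at most
$\sum_{j\le N}\sigma(j)^2\xi_j^2$, whose mean is $o(r^\#)$. By the second
relation in \eqref{EqSLLN}, $L(k^*)/r^\#-(k^*/N)^{-b}\to0$ in probability. This
yields the limit law, whose mean is $h/(h-1)=m/(m-2)$ for $m\ge3$. The means
converge because Theorem \ref{ThmMain}, with $2<\alpha<m$, provides uniform
integrability.
\end{proof}

\end{document}
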